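\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sg}{\nabla^{\mathrm{s}}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short existence proof for the filtered topology optimization of multiple anisotropic materials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence theorem of Regazzoni, Parolini and Verani for the filtered minimum compliance problem, in which the densities, orientations and material parameters of several anisotropic phases are optimized together.
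As in their work, the densities are bounded away from zero, the constraints are feasible, and the material laws are continuous and uniformly coercive. The kernel of the normalized filter is non-negative, and here it need only be continuous.
The proof consists of one weakly convergent subsequence, dominated convergence and one inequality. It uses no uniform convergence of the filtered designs, no a priori bound or compactness for the displacements, and no symmetry of the stiffness tensors.
We take the angles in a closed bounded range, as the original proof also requires. An explicit two-dimensional example shows that existence can fail if they range over $[0,2\pi)$ or are left unconstrained.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Topology optimization seeks the stiffest structure that can be built in a given region with a given amount of material~\cite{BS}. Without a restriction on the designs there may be no such structure, because finer and finer layouts can keep lowering the compliance~\cite{Allaire}. A common remedy is to let the material law depend on local averages of the design variables, which is known as filtering~\cite{BT,Bourdin}.

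Regazzoni, Parolini and Verani~\cite{RPV} applied this remedy to a problem with $N$ anisotropic materials, each with its own density, orientation and scalar parameter. Their Theorem~1 states that the filtered problem has a solution. The purpose of this note is to prove that theorem with as little machinery as possible.

\subsection{Existence proofs for filtered problems}\label{sec:literature}

Existence for a single filtered density is due to Bourdin~\cite{Bourdin}. It was extended to nonlinear filters in~\cite{HW}, and parametrized materials were treated in~\cite{GS} by combining a filter with slope constraints. The starting point of our proof comes from this line of work: a convolution turns weak convergence of the designs into pointwise convergence. What remains is to pass to the limit in the compliance, and we know of three ways in which this has been done.

In~\cite[Appendix~A]{RPV} the filtered designs are shown to be equicontinuous, and the Ascoli--Arzel\`a theorem provides a uniformly convergent subsequence. The Heine--Cantor theorem transfers the uniform convergence to the stiffness tensors. An a priori bound and a stability estimate in terms of the $L^\infty$ distance between the tensors complete the argument.

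A second route is written out, for responsive materials, in~\cite[Section~3.4]{ABB}. The displacements are bounded in $H^1$, a weakly convergent subsequence is extracted from them, and its limit is identified as the displacement of the limit design.

A third route goes back to~\cite{CM} and is used for other design problems in~\cite[Section~3]{EB} and~\cite[Section~3.1.1]{TSM}. The principle of minimum energy expresses the compliance as a supremum, from which lower semicontinuity follows. This is brief, but it requires symmetric stiffness tensors, and symmetry is not among the hypotheses of~\cite[Theorem~1]{RPV}.

\subsection{A shorter argument}\label{sec:idea}

We compare all displacements with a single fixed one, the displacement $u$ of the limit design. If $\E_j$ and $\E$ are the stiffness fields of the $j$-th design and of the limit, and $c$ is their coercivity constant, then
\begin{equation}\label{eq:key}
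c\,\|\sg(u_j-u)\|_{L^2}\le \|(\E-\E_j)\sg u\|_{L^2}.
\end{equation}
The right-hand side does not involve $u_j$. It is an integral of the filtered design, just as the mass is, so dominated convergence handles the objective and the mass constraint at the same time. Table~\ref{tab:steps} shows the steps that disappear.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Step & \cite{RPV} & \cite{ABB} & This note\\
\midrule
Weakly convergent subsequence of designs & yes & yes & yes\\
Uniform convergence of the filtered designs & yes & yes & no\\
A priori bound on the displacements & yes & yes & no\\
Second compactness argument, and identification of its limit & yes & yes & no\\
Principle of minimum energy & no & yes & no\\
\bottomrule
\end{tabular}
\caption{Steps used in three existence proofs for filtered problems.}
\label{tab:steps}
\end{table}

We claim no novelty for the individual ingredients. Inequality~\eqref{eq:key} is the usual perturbation estimate for coercive equations; the proof in~\cite{RPV} subtracts the state equations in the same way, but then takes the $L^\infty$ norm of the difference of the tensors. It is classical that almost everywhere convergence of uniformly bounded and coercive coefficients suffices for convergence of the solutions~\cite[Section~1.2]{Allaire}, and testing against the fixed limit strain appears, for instance, in~\cite{GY}. Our contribution is to show that this estimate alone replaces the remaining steps in the full setting of~\cite{RPV}, and to point out, by a counterexample, that the range of the angles has to be closed and bounded.

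\subsection{Outline}

Section~\ref{sec:problem} formulates the problem and states the existence theorem. Section~\ref{sec:angles} discusses the range of the angles, and Section~\ref{sec:conclusions} collects some closing comments. The proofs are in the two appendices; the first does not depend on the second.

\section{Continuous optimization problem}\label{sec:problem}

In this section we recall the filtered problem of~\cite[Section~2]{RPV}, gathering all the design variables into one vector.

\subsection{Design variables and material law}

Let $\Omega\subset\R^d$, with $d=2$ or $3$, be a bounded Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ have positive $(d-1)$-dimensional measure. We denote by $V$ the space of fields in $H^1(\Omega;\R^d)$ that vanish on $\Gamma_D$, and by $\sg v$ the symmetric part of $\nabla v$. The bulk and boundary loads enter only through their work, a continuous linear form $l\in V'$.

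The material $m=1,\dots,N$ has a density $z_m$, a parameter $\beta_m\in[\underline\beta_m,\overline\beta_m]$ and an orientation $\theta_m\in\Theta$. For $d=2$ we take $\Theta=[0,2\pi]$, and for $d=3$ a closed bounded box of Euler angles. In both cases the associated rotation matrix $R(\theta)$ is continuous in $\theta$. The admissible values $s=(z_m,\beta_m,\theta_m)_m$ form the compact convex polytope
\[
P=\Bigl\{s:\ z_{\min}\le z_m\le1,\quad \sum_{m=1}^N z_m\le1,\quad \underline\beta_m\le\beta_m\le\overline\beta_m,\quad \theta_m\in\Theta\Bigr\}\subset\R^n .
\]
Each material has a stiffness tensor $\E_m(\beta_m)$ and a specific weight $\rho_m(\beta_m)$. For a penalization exponent $p>0$, the stiffness and the weight of the mixture are
\[
\A(s)=\sum_{m=1}^N z_m^p\,Q(\theta_m)\E_m(\beta_m),\qquad r(s)=\sum_{m=1}^N z_m\,\rho_m(\beta_m),
\]
where the rotated tensor is defined by $Q(\theta)\E\,\xi:\zeta=\E(R^T\xi R):(R^T\zeta R)$, with $R=R(\theta)$.

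Let $\overline M$ be the available mass. We keep the standing assumptions of~\cite{RPV},
\begin{equation}\label{eq:standing}
0<z_{\min}<\frac1N,\qquad \overline M>|\Omega|\,z_{\min}\sum_{m=1}^N\rho_m(\overline\beta_m).
\end{equation}

\subsection{Filtered problem}

A \emph{design} is an element of
\[
\C=\{\eta\in L^2(\Omega;\R^n):\ \eta(x)\in P\ \text{for a.e. }x\in\Omega\}.
\]
Let $K:\R^d\to[0,\infty)$ be continuous, with
\begin{equation}\label{eq:kernel}
\int_\Omega K(x-y)\dd y>0\qquad\text{for every }x\in\Omega .
\end{equation}
The filtered design is
\[
\hat\eta(x)=\int_\Omega k_x(y)\,\eta(y)\dd y,\qquad k_x(y)=\frac{K(x-y)}{\int_\Omega K(x-y')\dd y'} .
\]
The field $\hat\eta$ is continuous on $\Omega$ because $K$ is. Each $k_x$ is a bounded probability density on $\Omega$, and averaging preserves linear inequalities, so $\hat\eta$ takes its values in $P$. We set
\[
a_\eta(u,v)=\int_\Omega\A(\hat\eta)\sg u:\sg v\dd x,\qquad M(\eta)=\int_\Omega r(\hat\eta)\dd x .
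\]
The filtered minimum compliance problem is
\begin{equation}\label{eq:problem}
\left\{
\begin{aligned}
&\underset{\eta\in\C,\ u\in V}{\text{minimize}} && l(u)\\
&\text{subject to:} && a_\eta(u,v)=l(v)\quad\text{for all }v\in V,\\
& && M(\eta)\le\overline M .
\end{aligned}
\right.
\end{equation}

\subsection{Existence of solutions}

\begin{theorem}\label{thm:main}
Let $\Omega$, $\Gamma_D$ and the closed bounded angle range $\Theta$ be as above, and assume~\eqref{eq:standing}. Let $K\ge0$ be continuous and satisfy~\eqref{eq:kernel}. Suppose that each $\rho_m$ and each $\E_m$ is continuous on $[\underline\beta_m,\overline\beta_m]$, and that for some $\alpha>0$
\[
\E_m(\beta)\xi:\xi\ge\alpha|\xi|^2
\]
for all $m$, all $\beta\in[\underline\beta_m,\overline\beta_m]$ and all symmetric matrices $\xi$. Then problem~\eqref{eq:problem} has a solution for every $l\in V'$.
\end{theorem}

The proof is given in~\ref{app:main}. The hypotheses are weaker than those of~\cite[Theorem~1]{RPV}, where $K$ is Lipschitz and integrable on $\R^d$, the integral in~\eqref{eq:kernel} has a uniform positive lower bound, and coercivity is required on all matrices. Besides dominated convergence, we use only the following textbook facts; see~\cite{Ciarlet} for the first and~\cite{Brezis} for the other two.
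\begin{enumerate}
\item[(F1)] Korn's inequality: for $\Omega$ and $\Gamma_D$ as above, $v\mapsto\|\sg v\|_{L^2}$ is a norm on $V$ equivalent to the $H^1$ norm.
\item[(F2)] The Lax--Milgram lemma: if $a$ is a bounded coercive bilinear form on a Hilbert space, not necessarily symmetric, and $l$ is a continuous linear form, there is exactly one $u$ with $a(u,\cdot)=l$.
\item[(F3)] Every sequence in a bounded, closed, convex subset of a Hilbert space has a subsequence that converges weakly to a point of that subset.
\end{enumerate}
The first two are already needed to define the compliance of a design.

\section{On the range of the angles}\label{sec:angles}

In~\cite{RPV} the planar angle is taken in $[0,2\pi)$, both in the text and in the admissible set of the proof, while the displayed optimization problem puts no bound on it. The passage to the limit in that proof preserves only non-strict bounds, so the statement it establishes is the one with $\Theta=[0,2\pi]$. The distinction matters even though $0$ and $2\pi$ describe the same rotation, because a linear filter treats them as different numbers. The next result shows that the other two readings of the theorem are false.

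\begin{proposition}\label{prop:counter}
There are data with $d=2$ and $N=1$, satisfying the hypotheses of~\cite[Theorem~1]{RPV}, with the following property. If the constraint $\theta(x)\in[0,2\pi]$ is replaced by either of the conditions
\begin{enumerate}
\item[(a)] $\theta(x)\in[0,2\pi)$ for a.e.\ $x\in\Omega$,
\item[(b)] $\theta\in L^\infty(\Omega)$, with no prescribed bound,
\end{enumerate}
then there is a load $l\in V'$ for which problem~\eqref{eq:problem} has no solution.
\end{proposition}

The construction is given in~\ref{app:counter}.

\begin{remark}
The numerical scheme of~\cite[Section~3.3]{RPV} filters the angles by a circular mean. That filter is not the subject of their existence theorem, and we make no claim about it.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have proved the existence theorem of~\cite{RPV}, with the angles in a closed bounded range, from weak compactness of the designs, dominated convergence and inequality~\eqref{eq:key}. We have also shown that existence can fail when the planar angle ranges over $[0,2\pi)$ or is unconstrained.

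The proof does not depend on the particular form of the interpolation. It only needs $P$ to be compact and convex, $\A$ and $r$ to be continuous on $P$, $\A$ to be uniformly coercive, and the constraints to be feasible. Since the displacements converge strongly, it applies equally to any objective $F(u)$ that is lower semicontinuous in the $H^1$ norm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\|\cdot\|$ for the $L^2(\Omega)$ norm. The maps $\A$ and $r$ are continuous, hence bounded, on the compact set $P$. If $\xi$ is symmetric, then $R^T\xi R$ is symmetric and has the same norm, so
\[
\A(s)\xi:\xi\ge c\,|\xi|^2\quad\text{for all }s\in P,\qquad c=Nz_{\min}^p\alpha .
\]
By (F1) and (F2), each $\eta\in\C$ therefore has a unique displacement $u_\eta\in V$ with $a_\eta(u_\eta,\cdot)=l$. Put $\J(\eta)=l(u_\eta)$. By~\eqref{eq:standing}, a constant design with $z_m=z_{\min}$ and $\beta_m=\overline\beta_m$ satisfies the mass constraint, so the problem is feasible.

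Let $(\eta_j)$ be a minimizing sequence. The set $\C$ is bounded, closed and convex in $L^2$, so by (F3) we may assume that $\eta_j\rightharpoonup\eta\in\C$. Since $k_x\in L^2(\Omega)$, this gives $\hat\eta_j(x)\to\hat\eta(x)$ for every $x\in\Omega$. Let $u=u_\eta$ and $u_j=u_{\eta_j}$. By dominated convergence, with a constant and a constant multiple of $|\sg u|^2$ as majorants,
\begin{equation}\label{eq:dct}
M(\eta_j)\to M(\eta),\qquad \delta_j:=\bigl\|\bigl(\A(\hat\eta)-\A(\hat\eta_j)\bigr)\sg u\bigr\|\to0 .
\end{equation}
The first limit gives $M(\eta)\le\overline M$. Testing both state equations with $w=u_j-u$ and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:estimate}
c\,\|\sg w\|^2\le a_{\eta_j}(w,w)=l(w)-a_{\eta_j}(u,w)=a_\eta(u,w)-a_{\eta_j}(u,w)\le\delta_j\,\|\sg w\| .
\end{equation}
Thus $\|\sg(u_j-u)\|\le\delta_j/c\to0$, and $u_j\to u$ in $V$ by (F1). Hence $\J(\eta)=\lim_j\J(\eta_j)$, and $(\eta,u)$ solves~\eqref{eq:problem}.
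\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Take $\Omega=(0,4)\times(0,1)$, $\Gamma_D=\{0\}\times(0,1)$, $N=1$, $z_{\min}=1/2$, $\rho\equiv1$ and $\overline M=|\Omega|$. Then~\eqref{eq:standing} holds and every design satisfies the mass constraint. Let
\[
K(x)=h(x_1)h(x_2),\qquad h(t)=\max\{0,1-|t|\}.
\]
This kernel is Lipschitz and integrable, and the integral in~\eqref{eq:kernel} is at least $1/4$. The stiffness tensor is independent of $\beta$ and is given by
\[
\E\xi:\zeta=\xi:\zeta+(\xi_{11}-\xi_{22})(\zeta_{11}-\zeta_{22}).
\]
It is symmetric, and coercive on all matrices with $\alpha=1$.

We first build a load that favours a prescribed orientation. Given a bounded measurable function $\phi$ of $x_1$, define $u\in V$ by
\[
u(x)=\int_0^{x_1}\bigl(\cos2\phi(t),\ \sin2\phi(t)\bigr)\dd t,\qquad\text{so that}\qquad
\sg u=\begin{pmatrix}\cos2\phi&\frac12\sin2\phi\\[2pt] \frac12\sin2\phi&0\end{pmatrix}.
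\]
For symmetric $\xi$ and $\xi'=R(\theta)^T\xi R(\theta)$ we have $\xi'_{11}-\xi'_{22}=(\xi_{11}-\xi_{22})\cos2\theta+2\xi_{12}\sin2\theta$. Consequently
\begin{equation}\label{eq:energy}
Q(\theta)\E\,\sg u:\sg u=|\sg u|^2+\cos^2 2(\theta-\phi).
\end{equation}
Set
\[
l(v)=\int_\Omega Q(\phi)\E\,\sg u:\sg v\dd x,\qquad \J_0=l(u)=\int_\Omega\bigl(|\sg u|^2+1\bigr)\dd x .
\]
Let $\eta=(z,\beta,\theta)$ be any design with $\theta\in L^\infty(\Omega)$. Since $a_\eta$ is symmetric,
\[
0\le a_\eta(u_\eta-u,u_\eta-u)=\J(\eta)-2\J_0+a_\eta(u,u).
\]
Using $\hat z\le1$ and~\eqref{eq:energy} to bound the last term, we obtain
\begin{equation}\label{eq:lower}
\J(\eta)\ge\J_0+\int_\Omega\sin^2 2(\hat\theta-\phi)\dd x .
\end{equation}
On the other hand, $u$ is the displacement for the stiffness field $Q(\phi)\E$. If the designs $\eta_j$ have $z_j\equiv1$ and $\hat\theta_j\to\phi$ a.e., then the second limit in~\eqref{eq:dct} and the estimate~\eqref{eq:estimate} hold with $Q(\phi)\E$ in place of $\A(\hat\eta)$, and they give $\J(\eta_j)\to\J_0$. So it suffices to choose $\phi$ with two properties:
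\begin{enumerate}
\item[(i)] $\phi$ is the a.e.\ limit of $\hat\theta_j$ for some admissible angle fields $\theta_j$;
\item[(ii)] no admissible $\theta$ satisfies $\hat\theta-\phi\in\frac\pi2\mathbb Z$ a.e.
\end{enumerate}
Indeed, by (i) and~\eqref{eq:lower} the infimum is $\J_0$, and by (ii) and~\eqref{eq:lower} it is not attained. We shall use that an angle field depending only on $x_1$ has filtered field
\[
\hat\theta=\frac{T\theta}{T1},\qquad (T\theta)(x_1)=\int_0^4h(x_1-t)\,\theta(t)\dd t .
\]

\emph{Case (a).} Let $\theta^\star$ equal $0$ for $x_1<2$ and $2\pi$ for $x_1>2$, and let $\phi=T\theta^\star/T1$. This function is continuous, equals $0$ for $x_1\le1$, and equals $2\pi$ for $x_1\ge3$. The fields $\theta_j=(1-1/j)\theta^\star$ are admissible and give (i). If an admissible $\theta$ violated (ii), the continuous function $\hat\theta-\phi$ would take its values in $\frac\pi2\mathbb Z$, so it would be constant on $\Omega$. But $0\le\theta<2\pi$ a.e.\ implies $0\le\hat\theta<2\pi$ everywhere. Thus $\hat\theta-\phi$ is non-negative for $x_1\le1$ and negative for $x_1\ge3$, a contradiction.

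\emph{Case (b).} Let $\phi$ equal $0$ for $x_1<2$ and $\pi/4$ for $x_1>2$. If $\theta$ violated (ii), the continuous function $\hat\theta$ would equal a constant in $\frac\pi2\mathbb Z$ for $x_1<2$ and a constant in $\frac\pi4+\frac\pi2\mathbb Z$ for $x_1>2$, which is impossible. To prove (i), note that $T$ is bounded and self-adjoint on $L^2(0,4)$. The Fourier transform of $h$ is $\sin^2(\omega/2)/(\omega/2)^2$, which is positive a.e., so Plancherel's identity gives $\int_0^4\theta\,T\theta>0$ for every $\theta\ne0$. Hence $T$ is injective, and therefore has dense range. As $L^\infty(0,4)$ is dense in $L^2(0,4)$, there are bounded functions $\theta_j$ with $T\theta_j\to\phi\,T1$ in $L^2(0,4)$. Along a subsequence the convergence holds a.e., and then $\hat\theta_j\to\phi$ a.e.
\end{proof}

\end{document}
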